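\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\xm}{\underline{x}}
\newcommand{\xM}{\overline{x}}
\newcommand{\PM}{\overline{P}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title[Long-run centralization in PoS]{Trading centralizes a slowly inflating Proof of Stake economy -- long-time behavior of a mean field model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the long-time behavior of Tang's mean field model of a Proof of Stake (PoS) blockchain, in which price-taking miners with unequal stakes trade on an exchange with price impact and convex transaction costs. Stakes are only constrained to be nonnegative, and we consider all equilibria with nonnegative prices. Suppose that the token supply is unbounded and that the long-run inflation rate is below the discount rate. Under regularity assumptions, we prove that every equilibrium with a long horizon ends more concentrated than it starts, in contrast with short-horizon simulations. The staking ratio tends to one, the price tends to zero, and the final share of a miner with initial stake $x$ is proportional to $(x-c)^+$, with $c$ bounded away from zero. We also find a phase transition in market depth. If the market cannot absorb the initial stake at a positive price, the total stake stays away from zero. If it can, the miners are small, and the marginal cost is doubling (e.g., quadratic costs), then as the horizon grows the total stake collapses to zero at an explicit time, and afterwards passes entirely to the miners who were initially richest.
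\end{abstract}

\maketitle

\section{Introduction}

In a Proof of Stake (PoS) blockchain, both voting power and rewards are proportional to the number of staked tokens. The protocol is secure only if enough tokens are staked, and if they are spread over many miners. Rewards alone do not spread them. Without trading, the shares of the miners are martingales \cite{RS21}, whose fluctuations are studied in \cite{FK19, Tang22}. It is therefore natural to ask whether a market for the token can bring about decentralization.

Tang \cite{Tang26}, building on \cite{Tangsuv, TY23}, proposed a mean field model for this question. The miners earn staking rewards and trade on a centralized exchange, and their aggregate orders determine both the price and the staking yield. He proved well-posedness for short horizons. In his baseline experiment the miners buy and the staking profile becomes more equal, while with lower rewards they sell and it becomes less equal. The main problem raised in \cite[Section 2]{Tang26} is left open there: \emph{how do the staking ratio and the staking profile behave in the long run, and does trading yield decentralization?}

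The purpose of this paper is to answer this question. We allow nonlinear price impact, and our results hold for every equilibrium with nonnegative prices. The assumptions, and the treatment of the constraints on a miner's stake, are given in Section \ref{sc2}. Suppose that the long-run inflation rate is below the discount rate, as it is for every polynomial supply scheme. We prove the following.
\begin{itemize}[itemsep=3pt]
\item \emph{Trading centralizes} (Theorem \ref{thm:long}). On a long horizon, the staking ratio tends to one, the price tends to zero, and the shares freeze. The final shares are obtained by subtracting the same amount $c>0$ from each initial stake, and removing the miners who had less.
\item \emph{Market depth determines by how much} (Theorem \ref{thm:phase}). When the miners are small, the total amount subtracted is close to the number of tokens that the market can absorb at a positive price, capped by the initial stake.
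\item \emph{A deep market leads to monopoly} (Theorems \ref{thm:collapse} and \ref{thm:phase}). Suppose that the market can absorb more than the initial stake, the miners are small, and the marginal cost is doubling. As the horizon grows, the total stake tends to zero at an explicit time. It then recovers, and passes to the miners who were initially richest, however small their lead was.
\end{itemize}
Faster inflation is of limited help (Proposition \ref{prop:fast}). If the inflation rate equals the discount rate, trading decentralizes, but only by a bounded factor. If it is larger in the long run, then on long horizons the miners buy more tokens than exist.

The main difficulty is that the staking yield is the reward rate divided by the total stake, and the total stake has no lower bound uniform in the horizon. We obtain bounds on the price and on the miners' marginal values that do not involve such a lower bound, and then pass to the limit through the singularity.

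We now comment on earlier work. The observation that a common rate of sales raises concentration is \cite[Corollary 4.1]{Tang26}; a similar effect of affine saving rules goes back to Stiglitz \cite{St69}. Our task is to determine what the miners trade in equilibrium, when some of them run out of tokens. Monopoly also appears in \cite{TY23}, where a miner buys at an exogenous price. Here it arises through sales. In \cite{Pe26a, Pe26b}, centralization results from a difference between investors and consumers, whereas our miners differ only in their initial stakes. Describing exit by an adjoint variable and a threshold on the initial inventory is familiar from the games with absorption in \cite{FHH, GHS}, which have no endogenous yield. See \cite{LRS} for centralization in a mean field model of Proof of Work.

\medskip
{\bf Organization of the paper}: Section \ref{sc2} sets up the model. Section \ref{sc3} describes the equilibria on a fixed horizon. The long-time behavior is studied in Section \ref{sc4}, and the phase transitions in Section \ref{sc5}. We conclude in Section \ref{sc6}.

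\medskip
{\bf Notations}:
\begin{itemize}[itemsep=3pt]
\item $x^+:=\max(x,0)$ and $x\wedge y:=\min(x,y)$.
\item $\delta_x$ is the Dirac mass at $x$, and $d_{TV}(\omega,\omega'):=\sup_E|\omega(E)-\omega'(E)|$.
\item $C$ is a constant that may change from line to line.
\end{itemize}

\section{Problem formulation}\label{sc2}

\subsection{The PoS model}
Let $N(t)$ be the token supply, and $n(t):=N'(t)$ the reward rate. Let $Z(t)$ be the number of unstaked tokens, and $S(t):=N(t)-Z(t)$ the total stake, so that $S/N$ is the staking ratio. The initial values are $N_0,Z_0,S_0$. There are $K$ miners, whose initial stakes have distribution $m_0$. This may be a density as in \cite{Tang26}, or the empirical measure $\frac1K\sum_k\delta_{x_k}$. A miner who buys at rate $\nu$ has stake
\begin{equation}\label{eq:X}
X'(t)=a(t)X(t)+\nu(t),\quad X(0)=x,\qquad\text{where } a:=n/S \text{ is the staking yield.}
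\end{equation}

\subsection{Price formation}
The expected token price is $P(t)=D(Z(t))$ for a decreasing function $D$, and $P_0:=D(Z_0)$. The model of \cite{Tang26} has the Almgren--Chriss impact \cite{AC01}, $D(z)=P_0-\eta(z-Z_0)$ with $\eta>0$. Define the \emph{market depth}
\[
\Delta:=\sup\{y\ge0: D(Z_0+y)>0\}\in(0,\infty].
\]
It is the number of tokens that can be sold at a positive price. For linear impact, $\Delta=P_0/\eta$.

\subsection{The mean field problem}
Fix a horizon $T$, a discount rate $\beta>0$, and a cost function $L$. We start from the deterministic problem to which the miner's consumption-investment problem is reduced in \cite[(2.8)]{Tang26}. Taking $a$ and $P$ as given, she maximizes
\begin{equation}\label{eq:J}
J(\nu):=-\int_0^Te^{-\beta t}\Big[P\nu+nL\Big(\frac{\nu}{n}\Big)\Big]dt+e^{-\beta T}P(T)X(T)
\end{equation}
over $\nu\in L^1(0,T)$, subject to \eqref{eq:X} and $X\ge0$. The following assumptions are in force throughout.
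\begin{enumerate}[label=(A\arabic*),itemsep=3pt]
\item $N\in\mathcal C^1([0,\infty))$, $n>0$, $N(t)\to\infty$, and $0\le Z_0<N_0$.
\item $L\in\mathcal C^1(\mathbb R)$ is even, strictly convex and superlinear, $L(0)=0$, and $\phi:=(L')^{-1}$ is locally Lipschitz.
\item $D:\mathbb R\to\mathbb R$ is strictly decreasing and locally Lipschitz, $P_0>0$, and $\int_1^\infty D(z)^+\frac{dz}{z}<\infty$.
\item $m_0$ is a probability measure with compact support in $(0,\infty)$, and $K\int x\,m_0(dx)=S_0$. The smallest and largest points of the support satisfy $\xm<\xM$.
\end{enumerate}
These cover the costs $L(y)=\rho|y|^r$ with $1<r\le2$, and prices that decay linearly, exponentially, or like a power of $z$. We call $(N,Z_0,D,L,\beta)$ the \emph{market data}.

\medskip
\noindent{\bf Mean field problem $(\star)$.} An \emph{equilibrium} on $[0,T]$ is a function $Z\in\mathcal C([0,T])$ such that $S=N-Z>0$, $P=D(Z)\ge0$, and
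\[
S(t)=K\int X_x(t)\,m_0(dx)\qquad\text{for } 0\le t\le T,
\]
where $X_x$ is the optimal path in \eqref{eq:J} starting from $x$. It is \emph{feasible} if $Z\ge0$.

\medskip
In \cite{Tang26}, a miner is stopped when her stake reaches $0$ or $N(t)$, and the horizon is taken so short that this does not occur. We let a miner with no stake buy again, and we impose no upper bound. Suppose that $\nu^*$ is optimal for the stopped problem and that its path stays below $N$. Then $\nu^*$ also maximizes \eqref{eq:J}. Indeed, let $\nu$ be admissible for \eqref{eq:J} and $0<r<1$. For small $\epsilon$, the path of $(1-\epsilon)\nu^*+\epsilon r\nu$ stays in $(0,N)$. By concavity, $J(\nu^*)\ge J(r\nu)\ge rJ(\nu)+(1-r)J(0)$, and we let $r\to1$. Hence our statements about every equilibrium also cover the equilibria with irreversible exit in which the upper bound is not reached. When $m_0$ is an empirical measure, $X_x\le S\le N$ holds in every feasible equilibrium.

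We describe the staking profile by the \emph{ownership measure} and the normalized Herfindahl--Hirschman index (HHI):
\[
\omega_t(dx):=\frac{KX_x(t)}{S(t)}\,m_0(dx),\qquad \HH(t):=\frac{\int X_x(t)^2\,m_0(dx)}{\big(\int X_x(t)\,m_0(dx)\big)^2}=\int\Big(\frac{d\omega_t}{dm_0}\Big)^2dm_0.
\]
So $\omega_t(E)$ is the share held at time $t$ by the miners whose initial stakes lie in $E$. Equal stakes correspond to $\omega_t=m_0$ and $\HH(t)=1$. For $0\le c<\xM$, set
\[
G(c):=K\int(x-c)^+m_0(dx),\qquad \omega^c(dx):=\frac{K(x-c)^+}{G(c)}\,m_0(dx),\qquad H(c):=\int\Big(\frac{d\omega^c}{dm_0}\Big)^2dm_0.
\]
Write $M_j:=\int((x-c)^+)^jm_0(dx)$. Then $H'(c)=2\big(m_0((c,\infty))M_2-M_1^2\big)/M_1^3$ a.e. By the Cauchy--Schwarz inequality this is nonnegative, and it is positive for $c<\xm$. Thus,
\begin{equation}\label{eq:H}
H\text{ is nondecreasing, and }H(c)>H(0)=\HH(0)\text{ for }c>0.
\end{equation}
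Finally, define
\[
A(t):=\int_0^ta(s)ds,\qquad \xi_x:=e^{-A}X_x,\qquad \Sigma:=e^{-A}S,\qquad \pi(t):=e^{A(t)-\beta t}P(t).
\]
Here $\pi(t)$ is the discounted value of a token that is staked at time $0$ and sold, with its rewards, at time $t$. Since $G$ decreases strictly from $S_0$ to $0$, each equilibrium has a unique \emph{cutoff} $c\in[0,\xM)$ such that
\begin{equation}\label{eq:cutoff}
G(c)=\min_{0\le t\le T}\Sigma(t).
\end{equation}

\section{Equilibria of the mean field problem}\label{sc3}

In this section, the horizon is fixed and there is no condition on the inflation rate.

\begin{theorem}\label{thm:fixed}
For each $T>0$, an equilibrium exists. Every equilibrium satisfies
\begin{equation}\label{eq:profile}
\omega_T=w\,\omega^c+(1-w)\,m_0,\qquad\text{with } w:=G(c)/\Sigma(T)\in(0,1].
\end{equation}
It is feasible if $n\le\beta N$ on $[0,T]$. Every feasible equilibrium satisfies
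\begin{equation}\label{eq:tradeoff}
\HH(T)-1\ge\Big(\min_{0\le t\le T}\frac{S(t)}{N(t)}\Big)^2(\HH(0)-1).
\end{equation}
\end{theorem}

By \eqref{eq:tradeoff}, no supply scheme can remove most of the initial inequality unless the staking ratio is small at some time. The proof is given in the next subsections.

\subsection{Solving the miner's problem}

\begin{lemma}\label{lem:miner}
Let $a,P$ be continuous and nonnegative on $[0,T]$. For each $x>0$, the problem \eqref{eq:J} has a unique maximizer
\[
\nu_x=n\,\phi(q_x-P),\qquad q_x(t)=e^{\beta t-A(t)}\lambda_x(t).
\]
The function $\lambda_x$ is continuous, nonincreasing, locally constant on $\{\xi_x>0\}$, and equal to $\pi$ on $\{\xi_x=0\}\cup\{T\}$. In particular,
\begin{equation}\label{eq:lambda}
0\le\pi(T)\le\lambda_x(t)\le\max_{[t,T]}\pi.
\end{equation}
Moreover, for $x>y$, the difference $\xi_x-\xi_y$ is nonnegative and nonincreasing.
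\end{lemma}

\begin{proof}
A maximizer exists by the direct method because $L$ is superlinear, and it is unique by strict concavity. The constraint is $\xi\ge0$, where $\xi(t)=x+\int_0^te^{-A}\nu$ is an affine function of $\nu$ with values in $\mathcal C([0,T])$. It holds strictly for $\nu=0$. Under this condition, the Lagrange multiplier theorem for convex programs \cite[Section 8.3, Theorem 1]{Lu69} gives a finite measure $\mu_x\ge0$, carried by $\{\xi_x=0\}$, such that $\nu_x$ maximizes $J+\int\xi\,d\mu_x$ without the constraint. Set $\lambda_x(t):=\pi(T)+\mu_x([t,T])$. Up to a constant, this functional is
\[
\int_0^Te^{-\beta t}\big[(q_x-P)\nu-nL(\nu/n)\big]dt,
\]
and pointwise maximization gives the formula for $\nu_x$.

At a zero $t<T$ of $\xi_x$ we have $\xi_x'(t-)\le0\le\xi_x'(t+)$, that is, $\lambda_x(t-)\le\pi(t)\le\lambda_x(t+)$. Both are equalities since $\lambda_x$ is nonincreasing. If $\xi_x(T)=0$, then $\lambda_x(T-)\le\pi(T)$, so $\mu_x(\{T\})=0$. This proves the properties of $\lambda_x$.

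Let $u:=\xi_x-\xi_y$ and $\ell:=\lambda_x-\lambda_y$. Then $u'$ has the sign of $\ell$, and $u\,d\ell=\xi_y\,d\mu_x+\xi_x\,d\mu_y\ge0$. So $u\ell$ is nondecreasing. It vanishes at $T$, hence $u\ell\le0$ and $uu'\le0$. Since $u(0)>0$, the last claim follows.
\end{proof}

If $P$ is Lipschitz, so are $\pi$, $\lambda_x$ and $q_x$, and
\begin{equation}\label{eq:q}
q_x'=(\beta-a)q_x\ \text{ on }\{\xi_x>0\},\qquad q_x'=P'\ \text{ a.e. on }\{\xi_x=0\}.
\end{equation}
The marginal value and the cumulative (normalized) sales of a miner who ignores the constraint are
\[
q_*(t):=e^{\beta t-A(t)}\pi(T),\qquad \gamma(t):=\int_0^te^{-A}n\,\phi(P-q_*)\,ds.
\]

\begin{lemma}\label{lem:cut}
In an equilibrium, $c=\max_{[0,T]}\gamma$. Moreover, $q_x=q_*$ for $x\ge c$, and $\xi_x(T)=(x-c)^++c-\gamma(T)$ for all $x>0$.
\end{lemma}

\begin{proof}
Let $\hat c:=\max\gamma=\gamma(s)\ge0$. For $x\ge\hat c$, the unconstrained maximizer $\xi=x-\gamma$ is admissible, so it is optimal and $q_x=q_*$. For $x<\hat c$, Lemma \ref{lem:miner} gives $0\le\xi_x(s)\le\xi_{\hat c}(s)=0$, and then $\xi_x=\xi_{\hat c}$ on $[s,T]$. Thus $\xi_x(T)=(x-\hat c)^++\hat c-\gamma(T)$. Also $\xi_x(t)\ge(x-\hat c)^+$ for all $t$, with equality at $t=s$. Integrating in $x$ yields $\min\Sigma=G(\hat c)$, so $\hat c=c$.
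\end{proof}

\subsection{A priori estimates}
Let $B:=K\int\phi(q_x-P)\,m_0(dx)$ be the net purchases per token issued. It is continuous, and $B(T)=0$. In an equilibrium, $S'=aS+nB$ and $aS=n$, so
\begin{equation}\label{eq:Z}
Z'=-nB,\qquad \Sigma'/\Sigma=-Z'/S.
\end{equation}
The next lemma says that net purchases cannot stop while the yield is below the discount rate.

\begin{lemma}\label{lem:sign}
In an equilibrium, let $s<t$ and $B(t)=0$. If $a\le\beta$ on $[s,t]$, then $B(s)\le0$. If $a\ge\beta$ on $[s,t]$, then $B(s)\ge0$.
\end{lemma}

\begin{proof}
Suppose that $a\le\beta$ and $B(s)>0$. We may take $t$ to be the first zero of $B$ after $s$. Then $P$ is nondecreasing on $[s,t]$, and so is each $q_x$ by \eqref{eq:q}. As $\phi$ and $D$ are locally Lipschitz, we get for $r\in[s,t]$,
\[
0\le B(r)\le K\int\phi\big(q_x(t)-P(r)\big)m_0(dx)\le B(t)+C\big(P(t)-P(r)\big)\le C\int_r^tB(u)du.
\]
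Gr\"onwall's inequality gives $B(s)=0$, a contradiction. If $a\ge\beta$ and $B(s)<0$, then $P$ and $q_x$ are nonincreasing, and the same argument applies to $-B$.
\end{proof}

We compare equilibria with the \emph{myopic path}, along which all the miners sell as if $q_x=0$:
\begin{equation}\label{eq:myopic}
(Z^\flat)'=Kn\,\phi(D(Z^\flat)),\qquad Z^\flat(0)=Z_0.
\end{equation}
Write $S^\flat:=N-Z^\flat$, which may be negative, and $P^\flat:=D(Z^\flat)$. A zero of $D$ is a constant solution of the equation, so $P^\flat$ is positive and decreasing on $[0,\infty)$. Let
\[
z_T:=\min\Big\{Z_0,\ \min_{[0,T]}(N-n/\beta)\Big\}.
\]

\begin{lemma}\label{lem:bounds}
Consider an equilibrium on $[0,T]$.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item We have $z_T\le Z\le Z^\flat$. Hence $S\ge S^\flat$ and $P\ge P^\flat$.
\item If $Z\ge z$ on $[0,T]$, then $\pi(T)\le\lambda_x\le\Lambda$ for all $x\le\xM$. The constant $\Lambda$ depends on the equilibrium and on $T$ only through $z$ and $T\wedge1$.
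\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $q_x\ge0$, we have $Z'\le Kn\phi(D(Z))$, so $Z\le Z^\flat$. If $Z$ falls below $z_T$, there is $s$ with $Z(s)<z_T$ and $B(s)>0$. Until the next zero of $B$ we have $Z<z_T$, hence $a<\beta$. This contradicts Lemma \ref{lem:sign}.

(ii) Let $\PM:=D(z)$, so that $P\le\PM$ and $S'\ge-Kn\phi(\PM)$. Choose $0<s_0\le T\wedge1$ with
\begin{equation}\label{eq:s0}
h_0:=N(s_0)-N_0\le\frac{S_0}{2}\min\Big\{1,\frac1{K\phi(\PM)}\Big\}.
\end{equation}
On $[0,s_0]$ we then have $S\ge S_0/2$, $A\le1$ and $\pi\le e\PM$. Suppose that $\lambda_x(0)>e\PM$. Then $\xi_x$ has no zero in $[0,s_0]$, because $\pi=\lambda_x(0)$ at its first zero. So $q_x\ge\lambda_x(0)/e$ on $[0,s_0]$. By Lemma \ref{lem:miner}, $\xi_x\le\xM+\xi_y$ for all $y$, and therefore
\[
e^{-1}h_0\,\phi\big(\lambda_x(0)/e-\PM\big)\le\xi_x(s_0)\le\xM+S(s_0)/K\le\xM+(N(1)-z)/K.
\]
This bounds $\lambda_x(0)$, since $\phi(p)\to\infty$ as $p\to\infty$.
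\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}\
\smallskip

\noindent{\bf Step 1} (the profile). Lemma \ref{lem:cut} gives \eqref{eq:profile}. Together with \eqref{eq:H}, it yields
\[
\HH(T)-1=w^2(H(c)-1)\ge w^2(\HH(0)-1).
\]
If $Z\ge0$, then $a\ge n/N$. At a minimum point $s$ of $\Sigma$, we get
\[
w=e^{A(T)-A(s)}\frac{S(s)}{S(T)}\ge\frac{N(T)}{N(s)}\,\frac{S(s)}{S(T)}\ge\frac{S(s)}{N(s)},
\]
which proves \eqref{eq:tradeoff}. If $n\le\beta N$, then $Z\ge z_T\ge0$.

\smallskip
\noindent{\bf Step 2} (a truncated problem). Let $p:=P^\flat(T)$, $\PM:=D(z_T)$, and $0<\epsilon<S_0\wedge\min_{[0,T]}n/\beta$. For $Z\in\mathcal C([0,T])$, solve the miner's problem with
\[
a=\frac{n}{\max(N-Z,\epsilon)},\qquad P=\max(D(Z),p)\wedge\PM,
\]
and set $\Phi(Z):=N-K\int X_x\,m_0(dx)$. By \eqref{eq:lambda}, the range of $\Phi$ is bounded in $\mathcal C^1([0,T])$.

To see that $\Phi$ is continuous, view $J$ as a function of the path $\xi$, so that the admissible set does not depend on $Z$. If $Z_j\to Z$, the optimal paths from $x$ are uniformly Lipschitz, and the objectives converge uniformly on uniformly Lipschitz paths. Since $J$ is concave, it is weakly upper semicontinuous in $\xi'$. So every limit point of the optimal paths is optimal for $Z$, and equals $\xi_x$. Dominated convergence gives $\Phi(Z_j)\to\Phi(Z)$. By Schauder's theorem, $\Phi$ has a fixed point $Z$. It satisfies $S(0)=S_0$ and $S'=aS+nB$.

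\smallskip
\noindent{\bf Step 3} (removing the truncation). On $\{Z<z_T\}$ we have $a=n/S<\beta$, $P=\PM$ and $Z'=-nB$. By \eqref{eq:q}, $B$ is nondecreasing on each interval of this set. If the set were nonempty, it would contain a point where $B>0$. From that point on, $Z$ would decrease and $B$ would stay positive, contradicting $B(T)=0$. So $Z\ge z_T$.

The proof of Lemma \ref{lem:bounds}(ii) now applies without change, with $\Lambda$ independent of $\epsilon$. It gives $e^{A(T)}=e^{\beta T}\pi(T)/P(T)\le\Lambda e^{\beta T}/p$. As long as $S\ge\epsilon$, we have $S'/S\ge-K\phi(\PM)\,a$, and hence
\[
S\ge S_0\big(\Lambda e^{\beta T}/p\big)^{-K\phi(\PM)}.
\]
Choose $\epsilon$ below this number. Then $a=n/S$ on $[0,T]$, and $Z'\le Kn\phi(\max(D(Z),p))$. On $[0,T]$ the path $Z^\flat$ satisfies this with equality, so $Z\le Z^\flat$. Thus $p\le D(Z)\le\PM$, and $Z$ is an equilibrium. \qed

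\section{Long-time behavior}\label{sc4}

In this section, we assume that the long-run inflation rate is below the discount rate:
\begin{equation}\label{eq:slow}
\limsup_{t\to\infty}\frac{N'(t)}{N(t)}<\beta.
\end{equation}
The first main result shows that trading centralizes.

\begin{theorem}\label{thm:long}
Assume (A1)--(A4) and \eqref{eq:slow}. There are $c_0>0$, $T_0>0$ and a function $\varepsilon(t)$ tending to $0$ as $t\to\infty$, such that every equilibrium with horizon $T\ge T_0$ satisfies:
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item $\omega_T=\omega^c$ and $c\ge c_0$. In particular, $\HH(T)\ge H(c_0)>\HH(0)$.
\item For all $t\le T$,
\[
\Big|1-\frac{S(t)}{N(t)}\Big|+P(t)+d_{TV}(\omega_t,\omega^c)\le\varepsilon(t).
\]
\end{enumerate}
\end{theorem}

Since $\varepsilon$ does not depend on $T$, the concentration is not created near the terminal date. Nor is it specific to the HHI. The density $d\omega^c/d\omega_0$ is proportional to the nondecreasing function $(1-c/x)^+$, so no group of top miners loses share.

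The second main result describes what happens when $c$ approaches the largest initial stake. By a \emph{sequence of equilibria}, we mean equilibria $Z_k$ of the same model with horizons $T_k\to\infty$. We say that it \emph{collapses} if $\min_{[0,T_k]}S_k\to0$.

\begin{theorem}\label{thm:collapse}
Assume (A1)--(A4) and \eqref{eq:slow}. A sequence of equilibria collapses if and only if $c_k\to\xM$. In this case:
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item The equation
\begin{equation}\label{eq:tc}
D(N(t_c))=L'(1/K)
\end{equation}
has a unique solution $t_c>0$. We have $S_k(t_c)\to0$, and $\liminf_kS_k(t)>0$ for $t\ne t_c$.
\item On $[t_c,\infty)$, $Z_k$ converges locally uniformly to the solution of $Y'=Kn\phi(D(Y))$ with $Y(t_c)=N(t_c)$.
\item For $t>t_c$, the ownership measures at time $t$ converge weakly to
\[
\theta(t)\,\delta_{\xM}+(1-\theta(t))\,m_0,\qquad \theta(t):=\exp\Big(-\int_t^\infty\frac{Y'}{N-Y}\,ds\Big),
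\]
and $\theta$ increases from $0$ to $1$ on $(t_c,\infty)$.
\item If $m_0$ is an empirical measure with a single richest miner, then for large $k$ she holds the entire stake at time $T_k$.
\end{enumerate}
\end{theorem}

Neither the collapse time nor $\theta$ depends on $m_0$ or $\beta$. Conditions for collapse are given in Section \ref{sc5}.

\subsection{Estimates uniform in the horizon}

\begin{lemma}\label{lem:myopic}
As $t\to\infty$, $P^\flat(t)\to0$ and $Z^\flat(t)=o(N(t))$. Moreover, $\int_0^\infty dZ^\flat/N<\infty$.
\end{lemma}

\begin{proof}
By (A3), $D(\infty)\le0$. If $P^\flat$ had a positive limit, then $Z^\flat\to\infty$ by \eqref{eq:myopic}, a contradiction. So $P^\flat\to0$, $(Z^\flat)'=o(n)$ and $Z^\flat=o(N)$. The last claim is clear if $Z^\flat$ is bounded. Otherwise, when $Z^\flat(t)=z$ is large,
\[
N(t)\ge\int_{z/2}^z\frac{dy}{K\phi(D(y))}\ge\frac{z}{2K\phi(D(z/2))}\ge\frac{z}{C\,D(z/2)},
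\]
and the claim follows from (A3).
\end{proof}

By \eqref{eq:slow}, $z_\infty:=\inf_Tz_T$ is finite. From now on, $\PM:=D(z_\infty)$. These two numbers depend only on the market data. By Lemma \ref{lem:bounds}, there is $\Lambda$ such that every equilibrium with $T\ge1$ satisfies
\begin{equation}\label{eq:unif}
z_\infty\le Z\le Z^\flat,\qquad P^\flat\le P\le\PM,\qquad 0\le q_x(t)\le\Lambda e^{\beta t-A(t)}\quad\text{for }x\le\xM.
\end{equation}
By Lemma \ref{lem:myopic}, we can fix $\delta>0$ and $t_0\ge1$ such that $S^\flat\ge N/2$ and $n/S^\flat\le\beta-\delta$ on $[t_0,\infty)$. The same lemma shows that
\[
\varepsilon_1(t):=\int_t^\infty\frac{dZ^\flat}{S^\flat}+\log\frac{N(t)-z_\infty}{S^\flat(t)},\qquad t\ge t_0,
\]
is finite and tends to $0$.

\begin{lemma}\label{lem:tail}
In an equilibrium with $T\ge t_0$, the functions $P$, $\Sigma$ and $\xi_x$ are nonincreasing on $[t_0,T]$. On this interval,
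\[
q_*(t)\le e^{-\delta(T-t)}P(t),\qquad d_{TV}(\omega_t,\omega_T)\le\log\frac{\Sigma(t)}{\Sigma(T)}\le\varepsilon_1(t).
\]
If in addition $S\ge\sigma>0$ on $[0,T]$, then
\begin{equation}\label{eq:regular}
\pi(T)\le\PM\,e^{N(t_0)/\sigma-\delta(T-t_0)},\qquad G(c)\ge\sigma\,e^{-N(t_0)/\sigma-\varepsilon_1(t_0)}.
\end{equation}
\end{lemma}

\begin{proof}
On $[t_0,T]$ we have $a\le\beta-\delta$, so $B\le0$ by Lemma \ref{lem:sign}. Hence $P$ is nonincreasing, $\pi$ is nonincreasing, and $\pi(T)\le e^{-\delta(T-t)}\pi(t)$. The last inequality is the bound on $q_*$. By \eqref{eq:lambda}, $q_x\le P$, so $\xi_x$ and $\Sigma$ are nonincreasing. It follows that $\omega_t\ge\frac{\Sigma(T)}{\Sigma(t)}\,\omega_T$, and so $d_{TV}(\omega_t,\omega_T)\le1-\frac{\Sigma(T)}{\Sigma(t)}\le\log\frac{\Sigma(t)}{\Sigma(T)}$. Using $S\ge S^\flat$ and $n=(S^\flat)'+(Z^\flat)'$, we get
\[
\log\frac{\Sigma(t)}{\Sigma(T)}\le\int_t^T\frac{n}{S^\flat}\,ds+\log\frac{S(t)}{S^\flat(T)}=\int_t^T\frac{dZ^\flat}{S^\flat}+\log\frac{S(t)}{S^\flat(t)}\le\varepsilon_1(t).
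\]
If $S\ge\sigma$, then $A(t_0)\le N(t_0)/\sigma$, and \eqref{eq:regular} follows from these bounds at $t=t_0$.
\end{proof}

\subsection{Passing to the limit through a collapse}
By \eqref{eq:unif}, equilibria are uniformly Lipschitz on bounded intervals. So every sequence of equilibria has a locally uniformly convergent subsequence.

\begin{lemma}\label{lem:limit}
Let a collapsing sequence converge locally uniformly to $Z_\infty$. Then $S_\infty:=N-Z_\infty$ has exactly one zero $t_c$. It lies in $(0,t_0)$ and solves \eqref{eq:tc}, and $Z_\infty=Y$ on $[t_c,\infty)$. Moreover, $A_k$ converges pointwise to a function $A_\infty$ which is finite on $[0,t_c)$, tends to $\infty$ at $t_c$, and is infinite on $[t_c,\infty)$.
\end{lemma}

\begin{proof}
Since $S_k\ge N/2$ after $t_0$, the function $S_\infty\ge0$ has a first zero $\tau\in(0,t_0)$. For $t<\tau$, $A_k(t)\to A_\infty(t):=\int_0^tn/S_\infty$. This integral diverges as $t\uparrow\tau$, because $S_\infty$ is Lipschitz. By monotonicity, $A_k(t)\to\infty$ for $t\ge\tau$.

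By \eqref{eq:unif}, $|Z_k'-Kn\phi(D(Z_k))|\le Ce^{-A_k}$ on each bounded interval. Integrating and letting $k\to\infty$ gives
\[
|Z_\infty'-Kn\phi(D(Z_\infty))|\le Ce^{-A_\infty}\quad\text{a.e.}
\]
The right side is continuous and vanishes on $[\tau,\infty)$. Hence $Z_\infty$ has a two-sided derivative at $\tau$, and $Z_\infty'=Kn\phi(D(Z_\infty))$ on $[\tau,\infty)$. Since $\tau$ minimizes $S_\infty$, we have $S_\infty'(\tau)=0$. As $Z_\infty(\tau)=N(\tau)$, this reads $K\phi(D(N(\tau)))=1$, which is \eqref{eq:tc}. After $\tau$, $Z_\infty$ is strictly increasing, so $K\phi(D(Z_\infty))<1$ and $S_\infty'>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:long}}
The staking ratio is controlled by \eqref{eq:unif} and Lemma \ref{lem:myopic}. Once (i) is known, the total variation distance is controlled by Lemma \ref{lem:tail}. Arguing by contradiction, it suffices to prove the following. Given a sequence of equilibria and times $t_k\le T_k$ with $t_k\to\infty$, there is a subsequence along which
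\begin{equation}\label{eq:goal}
w_k=1\text{ for large }k,\qquad\liminf_kc_k>0,\qquad P_k(t_k)\to0,
\end{equation}
where $w_k$ is the weight in \eqref{eq:profile}. We may assume that either $S_k\ge\sigma>0$ for all $k$, or the sequence collapses and converges locally uniformly.

\smallskip
\noindent{\bf Case 1}: $S_k\ge\sigma$. By \eqref{eq:regular}, $\pi_k(T_k)\to0$. So for large $k$, $q_*\le P^\flat(t_0)/2\le P_k/2$ on $[0,t_0]$. Also $q_*\le P_k$ on $[t_0,T_k]$ by Lemma \ref{lem:tail}. Thus $\gamma_k$ is nondecreasing, and Lemma \ref{lem:cut} gives $c_k=\gamma_k(T_k)$ and $w_k=1$. Moreover,
\[
c_k\ge\gamma_k(t_0)\ge e^{-N(t_0)/\sigma}\,(N(t_0)-N_0)\,\phi\big(P^\flat(t_0)/2\big).
\]

By \eqref{eq:regular} again, $Km_0([c_k,\infty))\ge G(c_k)/\xM\ge g$ for some $g>0$. Let $u:=\delta^{-1}\log2$. On $[t_0,T_k-u]$, the miners with $x\ge c_k$ have $q_x=q_*\le P_k/2$, and no miner buys. Hence $Z_k'\ge g\,n\,\phi(P_k/2)$ there. Suppose that $P_k(t_k)\ge p>0$ for infinitely many $k$. For these $k$, $P_k\ge p$ on $[t_0,t_k]$, so
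\[
Z_k(t_k)\ge z_\infty+g\,\phi(p/2)\big(N(t_k-u)-N(t_0)\big)\to\infty.
\]
This contradicts $D(\infty)\le0$, and proves \eqref{eq:goal}.

\smallskip
\noindent{\bf Case 2}: collapse. Here $G(c_k)\le\min S_k\to0$, so $c_k\to\xM$. By Lemma \ref{lem:limit}, there is $t'<t_c$ with $\Lambda e^{\beta t_0-A_\infty(t')}<P^\flat(t_0)$. For large $k$, \eqref{eq:unif} then gives $q_x<P_k$ on $[t',t_0]$ for all $x\le\xM$. With Lemma \ref{lem:tail}, this shows that $\Sigma_k$ is nonincreasing on $[t',T_k]$. In particular, $\Sigma_k(T_k)\le S_k(t_c)\to0$. On $[0,t']$, the functions $\Sigma_k$ stay uniformly away from zero. So for large $k$ the minimum of $\Sigma_k$ is attained at $T_k$, that is, $w_k=1$.

Finally, $\limsup_kP_k(t_k)\le\lim_kP_k(t)=D(Y(t))$ for each $t\ge t_0$. As in Lemma \ref{lem:myopic}, $D(Y(t))\to0$ as $t\to\infty$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:collapse}}
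Collapse implies $c_k\to\xM$ because $G(c_k)\le\min S_k$. If there is no collapse, then $S_k\ge\sigma>0$ along a subsequence, and $G(c_k)\not\to0$ by \eqref{eq:regular}.

The function $D\circ N$ is strictly decreasing, so \eqref{eq:tc} has at most one solution. Parts (i) and (ii) therefore follow from Lemma \ref{lem:limit}, applied to each convergent subsequence. For (iv), note that $c_k$ eventually exceeds the second largest initial stake, and apply Theorem \ref{thm:long}(i).

We turn to (iii). Since $Y'(t_c)=n(t_c)>0$ and $N-Y$ is Lipschitz near its zero $t_c$, we have $\theta(t_c+)=0$. By \eqref{eq:Z}, (ii) and Lemma \ref{lem:tail}, $\theta(u)\ge e^{-\varepsilon_1(u)}$ for $u\ge t_0$. So $\theta$ increases from $0$ to $1$. Fix $t>t_c$ and $u>\max(t,t_0)$. By \eqref{eq:Z} and (ii), $r_k:=\Sigma_k(u)/\Sigma_k(t)\to\theta(t)/\theta(u)$. In the $k$-th equilibrium,
\[
\omega_t=r_k\,\omega_u+f_k\,m_0,\qquad f_k(x):=\frac K{S_k(t)}\int_t^ue^{A_k(t)-A_k(s)}\,n\,\phi(P_k-q_x)\,ds.
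\]
Since $A_k(t)\to\infty$, \eqref{eq:unif} shows that $q_x\to0$ uniformly in $x\le\xM$ and $s\in[t,u]$. So the oscillation of $f_k$ tends to zero, while its $m_0$-mean is $1-r_k$. Also, $\omega_u$ is within $\varepsilon_1(u)$ of $\omega^{c_k}$ for large $k$, and $\omega^{c_k}$ converges weakly to $\delta_{\xM}$. Letting $k\to\infty$ and then $u\to\infty$ proves (iii). \qed

\section{Phase transitions}\label{sc5}

In this section, we study how the outcome depends on the market depth, the number of miners, and the token supply.

\subsection{Market depth}
Since $K\ge S_0/\xM$, a small value of $\xM$ means that there are many miners, each with a small share. This is the regime that the mean field model is meant to describe.

\begin{theorem}\label{thm:phase}
Assume (A1)--(A4) and \eqref{eq:slow}. The constants $x_h,x_*,t_1,C>0$ below depend on the market data, but not on $K$ or $m_0$.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
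\item For each $h>0$ there is $x_h$ such that, if $\xM\le x_h$, every equilibrium with a sufficiently long horizon satisfies
\[
(S_0-\Delta)^+\le G(c)\le(S_0-\Delta)^++2h.
\]
\item If $\Delta\le S_0$, then no sequence of equilibria collapses, whatever $K$ and $m_0$ are.
\item Let $\Delta>S_0$, and assume that $\sup_{y>0}L'(2y)/L'(y)<\infty$. There are $x_*,t_1,C$ such that, if $\xM\le x_*$, every equilibrium with $T\ge t_1$ satisfies
\[
G(c)\le C\,N(T)\,e^{-\beta T}.
\]
In particular, every sequence of equilibria collapses.
\end{enumerate}
\end{theorem}

Part (i) says that $K\int(x\wedge c)\,m_0(dx)$ is close to $\Delta\wedge S_0$. For linear impact, the transition is at $P_0=\eta S_0$. Above it, a profile in which all the initial shares are small enough ends in monopoly. The mechanism is the identity
\begin{equation}\label{eq:cap}
G(c)\,\pi(T)\le\Sigma(T)\,\pi(T)=e^{-\beta T}P(T)S(T)\le\PM\,(N(T)-z_\infty)\,e^{-\beta T}.
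\end{equation}
By \eqref{eq:slow}, the right side decays exponentially, so $\pi(T)$ or $G(c)$ must be small. If $\pi(T)$ is small, the surviving miners sell myopically. We show that in a deep market a small miner cannot do so without running out of tokens.

\begin{proof}[Proof of Theorem \ref{thm:phase}]
\noindent{\bf Step 1}. We prove (ii) and the lower bound in (i). Let
\[
\Gamma:=\min_{t\ge0}S^\flat(t),
\]
which is attained since $S^\flat\to\infty$. If $\Gamma>0$, then $S\ge\Gamma$ and there is no collapse. In this case, set
\[
A^\flat(t):=\int_0^t\frac{n}{S^\flat}\,ds,\qquad c^\flat:=\frac1K\int_0^\infty e^{-A^\flat}dZ^\flat.
\]
Then $\Sigma\ge e^{-A^\flat}S^\flat=S_0-\int_0^te^{-A^\flat}dZ^\flat$, so
\begin{equation}\label{eq:lower}
G(c)\ge S_0-Kc^\flat.
\end{equation}
Now let $\Delta\le S_0$. Since $P^\flat>0$, we have $Z^\flat<Z_0+\Delta\le N_0$. Hence $\Gamma>0$ and $Kc^\flat\le\Delta$, which gives both claims. For $\Delta>S_0$ the lower bound is trivial.

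\smallskip
\noindent{\bf Step 2}. We prove the upper bound in (i). Let $z_\circ:=Z_0+\Delta\wedge S_0$, so that $(S_0-\Delta)^+=N_0-z_\circ$. Let $p:=D(z_\circ-h)>0$, and define $s_h$ by $N(s_h)=N_0+h$. Suppose that $G(c)>N_0-z_\circ+2h$. Then $S\ge\Sigma\ge G(c)>2h$ on $[0,T]$. On $[0,s_h]$, this gives $A\le1$ and $Z<z_\circ-h$, so $P\ge p$. If $T$ is large, \eqref{eq:regular} with $\sigma=2h$ gives $q_*\le p/2$ on $[0,s_h]$. By Lemma \ref{lem:cut},
\[
\xM>c\ge\gamma(s_h)\ge e^{-1}h\,\phi(p/2)=:x_h.
\]
This is excluded if $\xM\le x_h$.

\smallskip
\noindent{\bf Step 3}. We turn to (iii), and first find a time at which the marginal values are not small. Let $p:=D(N_0)/2>0$. Choose $h>0$ with $D(N_0+2h)\ge p$, and define $s_h<t_1$ by $N(s_h)=N_0+h$ and $N(t_1)=N_0+2h$. Since $Z<N$, we have $P\ge p$ on $[0,t_1]$. Let $R:=(N_0+2h-z_\infty)/h$. Then $Z(t_1)-Z(s_h)\le Rh$, so $B(t)\ge-R$ for some $t\in[s_h,t_1]$. Assume that $\xM\le S_0\phi(p/2)/(2R)$. As $K\ge S_0/\xM$, we obtain
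\begin{equation}\label{eq:avg}
\int\phi\big(q_x(t)-p\big)\,m_0(dx)\ge-\frac RK\ge-\frac12\phi(p/2).
\end{equation}
Let $\alpha:=2\phi(P_0)/\phi(p/2)$. The condition on $L'$ says that $\phi(Cq)\ge2\phi(q)$ for $q\ge0$. Iterating, we find $M_0$ with $\phi(M_0q)\ge2\alpha\phi(q)$ for $q\ge0$. With $M:=M_0+2P_0/p>1$, we have
\[
\phi(Mq-P_0)\ge\alpha\Big(\phi(q-p)+\frac12\phi(p/2)\Big)\qquad\text{for all }q\ge0.
\]
Indeed, the number $-\phi(P_0)$ lies between the two sides if $q\le p/2$, and the number $2\alpha\phi(q)$ does if $q\ge p/2$. Combining with \eqref{eq:avg} yields
\begin{equation}\label{eq:buy}
\int\phi\big(Mq_x(t)-P_0\big)\,m_0(dx)\ge0.
\end{equation}

\smallskip
\noindent{\bf Step 4}. We bound $A(t)$ independently of $K$ and $m_0$. The idea is that miners who foresee large yields would buy, and thereby prevent them. Let $b:=\log M+\beta t_1$. If $A(t)>b$, take $s<t$ with $A(s)=A(t)-b$. For $r\le s$, the monotonicity of $\lambda_x$ gives
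\[
q_x(r)\ge e^{-A(s)}\lambda_x(t)=e^{b-\beta t}q_x(t)\ge Mq_x(t).
\]
By \eqref{eq:buy}, $B(r)\ge0$ whenever $P(r)\le P_0$. In other words, $Z'(r)\le0$ whenever $Z(r)\ge Z_0$. So $Z\le Z_0$ and $S\ge S_0$ on $[0,s]$, which gives $A(s)\le2h/S_0$. In all cases,
\[
A(s_h)\le A(t)\le A_1:=b+2h/S_0.
\]

\smallskip
\noindent{\bf Step 5}. Let $\xM\le x_*:=\phi(p/2)\min\{S_0/(2R),\,he^{-A_1}\}$. If $\pi(T)\le e^{-\beta t_1}p/2$, then $q_*\le p/2$ on $[0,t_1]$, and
\[
\xM>c\ge\gamma(s_h)\ge e^{-A_1}h\,\phi(p/2)\ge x_*,
\]
a contradiction. So $\pi(T)>e^{-\beta t_1}p/2$, and the bound in (iii) follows from \eqref{eq:cap}. It forces $c_k\to\xM$ along any sequence, which collapses by Theorem \ref{thm:collapse}.
\end{proof}

\subsection{A fixed number of miners}
For given $K$, the sign of $\Gamma=\min S^\flat$ decides whether some initial profile collapses, apart from the borderline case $\Gamma=0$.

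\begin{proposition}\label{prop:K}
Assume (A1)--(A4) and \eqref{eq:slow}.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item If $\Gamma>0$, then no sequence of equilibria collapses, and every sequence has $\liminf_kc_k\ge c^\flat$. If also $c^\flat\le\xm$, then $c_k\to c^\flat$ and
\[
\frac{\HH(T_k)-1}{\HH(0)-1}\longrightarrow\Big(1-\frac{Kc^\flat}{S_0}\Big)^{-2}.
\]
\item If $\Gamma<0$, there is $\epsilon>0$, independent of $m_0$, such that every sequence of equilibria collapses when $\xM-\xm<\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $S_k\ge\Gamma$, so $q_*\to0$ locally uniformly by \eqref{eq:regular}. As $A_k\le A^\flat$ and $P_k\ge P^\flat$, for each $t$,
\[
\liminf_kc_k\ge\liminf_k\gamma_k(t)\ge\int_0^te^{-A^\flat}n\,\phi(P^\flat)\,ds,
\]
and the right side tends to $c^\flat$ as $t\to\infty$. If $c^\flat\le\xm$, then \eqref{eq:lower} reads $G(c_k)\ge G(c^\flat)$, so $c_k\le c^\flat$. Subtracting $c_k\le\xm$ from all the stakes preserves the variance and multiplies the mean by $1-Kc_k/S_0$. The limit of the HHI follows from Theorem \ref{thm:long}(i).

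(ii) Take $t_2$ with $S^\flat(t_2)<0$, and let $T\ge\max(t_2,1)$. By continuous dependence, there is $\kappa>0$ such that the solution of $V'=Kn\phi(D(V)-\kappa e^{\beta t_2})$, $V(0)=Z_0$, has $V(t_2)>N(t_2)$. If $\lambda_x(0)\le\kappa$ on the support of $m_0$, then $Z\ge V$ on $[0,t_2]$, contradicting $S>0$. So $\lambda_x(0)>\kappa$ for some $x$ in the support.

Suppose that $\pi(T)\le\kappa/2$ and $\xM-\xm<S_0/(2K)$, so that $x>S_0/(2K)$. Take $s_0,h_0$ from \eqref{eq:s0}. On $[0,s_0]$ we have $A\le1$ and $\xi_x\ge x-h_0\phi(\PM)>0$. Thus $\lambda_x$ is constant there, and $q_x-q_*\ge\kappa/(2e)$. Since $q_{\xM}=q_*$ and $\xi_x\le\xi_{\xM}$,
\[
\xM-x\ge\int_0^{s_0}(\xi_x'-\xi_{\xM}')\,dt\ge e^{-1}h_0\min_{-\PM\le u\le\kappa e^\beta}\Big[\phi\Big(u+\frac{\kappa}{2e}\Big)-\phi(u)\Big]=:\epsilon_0>0.
\]
So if $\xM-\xm<\epsilon:=\epsilon_0\wedge\frac{S_0}{2K}$, then $\pi(T)>\kappa/2$. We conclude by \eqref{eq:cap} and Theorem \ref{thm:collapse}.
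\end{proof}

{\em Example}: Consider linear impact and $L(y)=\rho y^2$, and let $P_*:=2\rho/K$. Then $P^\flat=P_0\,e^{-\eta(N-N_0)/P_*}$. If $P_0>P_*$, then
\[
\Gamma=S_0-\frac1\eta\Big(P_0-P_*-P_*\log\frac{P_0}{P_*}\Big),
\]
and \eqref{eq:tc} becomes $N(t_c)=Z_0+(P_0-P_*)/\eta$. The baseline experiment of \cite{Tang26} has $N(t)=100+5t$, $Z_0=50$, $K=10$, $P_0=\rho=1$, $\beta=0.05$ and $\eta=0.15$. We truncate its Gaussian profile to $[1,9]$. Since $n\le\beta N$, all equilibria are feasible. Here $\Gamma>46.8$ and $dZ^\flat=25e^{-3.75t}dt$, so $6.48<Kc^\flat<6.67$. The HHI falls in the simulation of \cite{Tang26}, which has $T=2$. By Proposition \ref{prop:K}(i), on long horizons $\HH-1$ instead rises by a factor between $1.31$ and $1.34$. If $\eta$ is lowered to $0.005$, then $\Gamma<0$, and nearly equal profiles collapse at $t_c=22$.

\subsection{Token supply}
The next result shows that the threshold $\beta$ in \eqref{eq:slow} is sharp.

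\begin{proposition}\label{prop:fast}
Assume (A1)--(A4).
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item If $N(t)=N_0e^{\beta t}$ and $Z_0>0$, then every equilibrium is feasible, $\HH$ is nonincreasing, and
\[
\Big(\frac{S_0}{N_0}\Big)^2\le\frac{\HH(T)-1}{\HH(0)-1}<1.
\]
\item If $\liminf_{t\to\infty}N'(t)/N(t)>\beta$, then there is no feasible equilibrium for large $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Feasibility follows from Theorem \ref{thm:fixed}. So $a\ge\beta$, and $B\ge0$ by Lemma \ref{lem:sign}. Hence $P$, $\pi$ and $\Sigma$ are nondecreasing. By \eqref{eq:lambda}, $\lambda_x\equiv\pi(T)$, so $\xi_x=x-\gamma$ for all $x$, and
\[
\HH(t)-1=\big(S_0/\Sigma(t)\big)^2(\HH(0)-1).
\]
We have $\Sigma\le e^{-\beta t}N=N_0$. Since $a(0)>\beta$, we have $\pi(T)>\pi(0)$, so $B(0)>0$ and $\Sigma(T)>S_0$.

(ii) Choose $s$ with $n\ge\beta N$ on $[s,\infty)$. In a feasible equilibrium with $T>s$, we have $a\ge n/N$, so $P$ is nondecreasing on $[s,T]$ by Lemma \ref{lem:sign}. Therefore $\pi(T)\ge e^{-\beta T}N(T)P^\flat(s)/N_0$, which tends to $\infty$. For large $T$, this contradicts Lemma \ref{lem:bounds}(ii) with $z=0$.
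\end{proof}

\section{Conclusion and discussions}\label{sc6}

We studied the long-time behavior of the PoS mean field model of \cite{Tang26}. When long-run inflation is below the discount rate, the staking ratio tends to one, but trading makes the staking profile more concentrated. Market depth governs the size of the effect, and a deep market with small miners leads to a collapse of the total stake followed by monopoly.

Some questions remain open. We have not proved uniqueness, which our results do not need, nor existence when exit is irreversible. When $\Gamma\le0$, our conditions for collapse cover small miners and (for $\Gamma<0$) nearly equal miners. For other profiles Theorems \ref{thm:long} and \ref{thm:collapse} apply, but we do not decide whether collapse occurs.

The collapse also marks the limits of the model. If $m_0$ has a density, the surviving miners eventually have mass less than $1/K$ and exceed the bound $X\le N$, so monopoly should be read through the empirical measure, as in Theorem \ref{thm:collapse}(iv). Moreover, the miners take the price and the yield as given even when few of them are left. It would be interesting to know how much of the collapse persists in the $K$-player game, where they account for their own impact.

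\end{document}
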